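# An Exact Exchange Law between Pretraining Tasks and Reasoning Steps in a Linear-Attention Model of Chain-of-Thought

Claude

*Autonomous unpublished manuscript*

## Abstract

Test-time reasoning is widely used as a substitute for further pretraining, yet it is unclear at what rate one can be traded for the other. We determine this rate in the one-layer linear-attention model of chain-of-thought (CoT) for in-context regression studied by Takanami and Pehlevan. The dimension $D$, the context length $L$ and the number of pretraining tasks $M$ grow proportionally, with $L/D$ and $M/D$ tending to limits larger than one. We optimize over all adaptive strategies that may write arbitrary scratchpad tokens, but that reach the learned weights and the noiseless test labels only through forward passes. For isotropic tasks and ridgeless pretraining with label-noise variance $\sigma^2$, the number of reasoning steps necessary and sufficient for vanishing error is

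$$\Big(D-\frac{M}{1+(1+\sigma^2)D/L}\Big)_++o(D).$$

The lower bound persists under ridge regularization, and when a perfect verifier selects among $e^{o(D)}$ separate chains. We also obtain the exact law for anisotropic tasks with well-conditioned covariance. The main ingredient is a sharp bound on the number of transpose-free matrix–vector products needed to solve a Gaussian linear system with a known, well-conditioned mean.

## 1 Introduction

Chain-of-thought reasoning improves a trained model by spending more computation on each problem [1]. Experiments indicate that such computation can replace part of the training budget [2, 3]. This raises a quantitative question: how many reasoning steps compensate for a given shortage of pretraining data, if the steps are used as well as possible?

Takanami and Pehlevan [4] proposed a setting in which the question can be made precise. A linear attention layer is pretrained on finitely many regression tasks and then applied repeatedly to its own output. Their asymptotic calculation predicts that too few tasks lead to overthinking, in which further steps increase the error. That analysis follows one decoding rule, and it takes the dimension to infinity at fixed depth. It leaves open whether the failure belongs to the pretrained model or to the decoding rule, and whether much longer reasoning can overcome it.

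We answer both questions by optimizing over all black-box strategies, at depths up to the order of the dimension. We assume more examples per prompt and more pretraining tasks than dimensions, and noiseless test labels. Our contributions are the following.

- **An exact exchange law.** For ridgeless pretraining we determine the optimal depth for vanishing error up to $o(D)$ (Section 4). With isotropic tasks, each step is worth exactly $1+(1+\sigma^2)D/L$ pretraining tasks.
- **A lower bound for every strategy.** Below this depth the error stays bounded away from zero. Ridge regularization, early stopping and $o(D)$ bits of arbitrary feedback do not lower the required depth (Sections 4 and 5.2).
- **A transition from short to long reasoning.** Above a critical number of tasks, the ridgeless model reaches error $\varepsilon$ in $O(\log(1/\varepsilon))$ steps. Below it, a number of steps proportional to $D$ is necessary and sufficient (Section 5).
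- **A sharp query bound for linear systems.** For a Gaussian matrix with known, well-conditioned mean, a preconditioned Krylov method is optimal to leading order among all transpose-free algorithms (Theorem 2).

All theorems are proved for the actual pretraining distribution. Its replacement by a Gaussian model is justified in Appendix D.

**Impact statement.** The results are mathematical and concern a synthetic model. We see no direct societal risk arising from them.

## 2 Related Works

**Test-time scaling and solvable models of CoT.** Trade-offs between training and test-time computation have been measured in board games [3] and language models [2]. Linear regression is a standard model of in-context learning [6], with exact asymptotics for linear attention [7]. CoT was introduced into it as iterative weight prediction [8], and the role of the training distribution was examined in [9]. Our starting point is [4]. Its sequel [5] adds CoT supervision during training, and [10] studies how training affects repeated sampling. These works analyze specified inference procedures, whereas we characterize the best one.

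**Query complexity of linear systems.** Lower bounds for general first-order methods at a fixed number of iterations appear in [11]. We use the standard fact that an adaptively queried Gaussian matrix remains Gaussian in the unqueried directions, as in [12]. Dereziński, Epperly and Meyer [13] show that transpose-free solvers need $\Omega(D)$ products for a Haar orthogonal matrix. Chen et al. [14] determine the worst-case complexity, up to constants, for normal matrices with an angular spectral gap. Chen, Greenbaum and Trogdon [15] analyze a fixed number of GMRES steps on $I+aG$ for Ginibre $G$ and $a<1$. Theorem 2 treats the opposite regime and gives the leading constant. For real $G$ and $a>1$, for example, the complexity is $(1-a^{-2})D+o(D)$.

**Techniques.** Our algorithm combines GMRES [16] with the reuse of a Krylov space [17]. Its analysis uses a projection formula of the kind derived in [18]. Lemma 4 is a version of the information-plus-noise equation [19]. Our Gaussian comparison uses the chain rule for relative entropy, in the spirit of [20].

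## 3 Model

We use the model of [4], with a general task covariance and a general inference procedure.

**Training data.** For $\mu=1,\dots,M$, draw a task $w_\mu\sim\mathcal N(0,\Sigma)$ and $L$ examples

$$x_{\mu l}\sim\mathcal N(0,I/D),\qquad y_{\mu l}=w_\mu^\top x_{\mu l}+\epsilon_{\mu l},\qquad \epsilon_{\mu l}\sim\mathcal N(0,\sigma^2),$$

where $\sigma\ge0$ and all draws are independent. Put $v_\mu=\frac DL\sum_l x_{\mu l}y_{\mu l}$. Let $W$ and $V$ be the $D\times M$ matrices with columns $w_\mu$ and $v_\mu$.

**Architecture.** A token is a tuple $(x,y,q,\kappa)\in\mathbb R^{2D+2}$, consisting of an input, a label, a weight estimate and a marker. Examples have $q=0$ and $\kappa=0$. The attention layer of [4] has one learned matrix $A$. If the last token has estimate $q$ and marker $\kappa$, its readout is

$$q+\frac DL\,A\sum_j x_j\,(\kappa y_j-x_j^\top q),\tag{1}$$

where $j$ runs over all tokens.

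**Training objective.** Pretraining minimizes $\frac1M\sum_\mu|w_\mu-Av_\mu|^2+\frac\lambda2\|A\|_F^2$. The minimizer is

$$A=A_0\,f(VV^\top/M),\qquad A_0=WV^\top(VV^\top)^{-1},\tag{2}$$

with $f(s)=s/(s+\lambda/2)$. We call (2) a *spectral learner* whenever $f:(0,\infty)\to(0,\infty)$ is a fixed continuous function. This includes early-stopped gradient flow from zero. The *ridgeless* learner has $f=1$.

**CoT strategies.** The test prompt contains $L$ fresh inputs $X\in\mathbb R^{D\times L}$ with noiseless labels $X^\top w$, where $w\sim\mathcal N(0,\Sigma)$. Put $S=\frac DLXX^\top$. In one *reasoning step*, a strategy places a nonempty finite list of tokens after the prompt and observes the readout. By (1), this readout is

$$q+A\big(S(\kappa w-q)+p\big),\tag{3}$$

where $p$ is the contribution of the strategy's own tokens. Any $q$ and $p$ can be realized with $\kappa=1$: write the token $(x',1+x'^\top q,0,0)$ with $x'=Lp/D$, followed by $(0,0,q,1)$. The scratchpad may be kept append-only, since the effect of old tokens is known and can be absorbed into $p$.

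A *strategy* is a measurable, possibly randomized rule that chooses each list, and finally an answer $\hat w$, from the earlier readouts. It may depend on $D,L,M,\sigma,\Sigma$ and $f$. Its *depth* is its total number of steps. An *informed* strategy is also given $X$ and $VV^\top$. The chain of [4] takes $p=0$ and $\kappa=1$, and uses each readout as the next $q$. Momentum, sampling, voting and tree search are also strategies.

**Evaluation.** The error is the random variable $\mathcal E=|\hat w-w|^2/D$. Probabilities are over pretraining, the test prompt and the strategy's randomness.

**High-dimensional limit.** We assume throughout that

$$L/D\to\alpha>1,\qquad M/D\to\tau>1,$$

and we write $\beta=(1+\sigma^2)/\alpha$. We also assume that $\operatorname{Tr}\Sigma=D$, that the eigenvalues of $\Sigma$ stay in a compact subset of $(0,\infty)$, and that their empirical distribution converges to a measure $\nu$. If $\alpha<1$ or $\tau<1$, then $AS$ has a kernel of dimension proportional to $D$, and no depth gives vanishing error.

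## 4 Precise characterization of the optimal reasoning depth

Define

$$\mathcal I(\theta)=\int\frac{\beta\,\nu(ds)}{\beta\theta+s(\tau-1+\theta)},\qquad \theta_*=\inf\{\theta\ge0:\mathcal I(\theta)\le1\}.\tag{4}$$

The function $\mathcal I$ is strictly decreasing and $\mathcal I(1)<1$, so $0\le\theta_*<1$.

**Theorem 1 (Exchange law).** *Under the assumptions of Section 3, the following hold.*

*(i) Fix a spectral learner and $0\le\theta<\theta_*$. There is $\delta>0$ such that, for every family of at most $e^{\delta D}$ informed strategies, each of depth at most $\theta D$,*

$$\mathbb P\big(\text{every strategy in the family has }\mathcal E\ge\delta\big)\to1.$$

*(ii) For the ridgeless learner, there is a strategy of depth $\theta_*D+o(D)$, using no side information, for which $\mathcal E\to0$ in probability. For any other spectral learner, an informed strategy achieves the same.*

For $\Sigma=I$, equation (4) gives $\theta_*=(1-\tau/(1+\beta))_+$. To leading order, a depth $T$ is therefore enough exactly when

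$$T+\frac{M}{1+\beta}\ \ge\ D.\tag{5}$$

The theorem rests on a result about linear systems. Write $\operatorname{tr}=\frac1D\operatorname{Tr}$. For a $D\times D$ matrix $Y$, put

$$m_Y(\theta)=\operatorname{tr}(\theta I+Y^\top Y)^{-1}.$$

Let $G$ have independent $\mathcal N(0,1/D)$ entries and put $K=Y+G$. An algorithm knows $Y$ and may compute products $q\mapsto Kq$ adaptively.

**Theorem 2 (Gaussian linear systems).** *Fix $C_0\ge1$ and let $D$ be sufficiently large.*

*(i) Fix $0\le\theta<\theta'$. There is $\delta=\delta(C_0,\theta,\theta')>0$ with the following property. Suppose that $\|Y\|\le C_0$ and $m_Y(\theta')\ge1$. Let $x\sim\mathcal N(0,J^{-1}/D)$ be independent of $G$, where $0\prec J\preceq C_0I$. Every algorithm that is given $J$ and $b=Kx$, and that computes at most $\theta D$ products, has*

$$\mathbb P(|\hat x-x|\le\delta)\le e^{-\delta D}.$$

*(ii) Fix $\theta,\gamma\in(0,1)$. Suppose that the singular values of $Y$ lie in $[1/C_0,C_0]$ and that $m_Y(\theta)\le1-\gamma$. For every small $\varepsilon>0$, there are $\delta>0$ and an algorithm that makes at most $(\theta+\varepsilon)D+3$ preliminary products. With probability at least $1-e^{-\delta D}$, it then solves every system $Kx=b$ to relative error $e^{-\delta D}$, using $\lceil\varepsilon D\rceil$ products per system.*

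The complexity is thus located at the root of $m_Y(\theta)=1$. The reason for the lower bound is as follows. When this root $\theta'$ is positive, $K$ has many small singular values. Their total weight, measured by the matrix $\eta(\eta^2+K^\top K)^{-1}$ for small $\eta$, is about $D\sqrt{\theta'}$. A single query, however it is chosen, captures weight at most about $1/\sqrt{\theta'}$. Some weight therefore remains unqueried until $\theta'D$ products have been made. We show that the remaining weight prevents the posterior of $x$ from concentrating.

## 5 Phase transition of the optimal depth

By (4), $\theta_*$ is positive exactly when

$$\tau<\tau_*:=1+\beta\int s^{-1}\,\nu(ds).$$

This threshold separates two regimes.

### 5.1 Short-reasoning regime

Put $\bar A=\Sigma(\Sigma+\beta I)^{-1}$, with $\beta$ evaluated at $\alpha=L/D$. This is the update that unlimited pretraining would produce, to leading order. Starting from $p_0=q_0=0$, consider the iteration

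$$p_{t+1}=p_t+\bar A^{-1}A\big(S(w-q_t)-p_t\big),\qquad q_{t+1}=q_t+\eta\,p_{t+1}.\tag{6}$$

By (3), each iteration costs one reasoning step.

**Proposition 3.** *Let $\tau>\tau_*$ and use the ridgeless learner. There are $\eta,\delta,C>0$ and $r<1$ such that, with probability tending to one, $|q_t-w|^2/D\le Cr^t$ for all $t\le\delta D$.*

Any overthinking in this regime is therefore caused by the decoding rule.

### 5.2 Long-reasoning regime

For $\tau<\tau_*$, the obstruction lies in the pretrained layer, and Theorem 1 gives its exact cost. The optimal strategy spends about $\theta_*D$ steps probing the layer's own errors, and then solves the task in $o(D)$ further steps.

The number $\theta_*$ has a spectral interpretation, which the proofs do not use. By the Haagerup–Larsen formula [21], it is the mass outside the unit disc of the Brown measure associated with $\bar A^{-1}A_0-I$. Informally, one step is needed for each unstable mode of the pretraining error.

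Parallel sampling cannot replace this depth. Theorem 1(i) covers $e^{o(D)}$ separate chains followed by a perfect verifier. It also covers a teacher who knows $w$ and $A$ and sends $o(D)$ bits during the run, since each possible message sequence defines one strategy.

The theorem also limits the range of the phase boundary $\tau_c$ in [4, Result 2], which was derived under a stated assumption on a dominant singularity. For $\Sigma=I$, $\alpha=2$ and $\sigma^2=1$, that formula gives $\tau_c\approx1.41$, whereas $\tau_*=2$. The predicted convergence to zero error cannot hold between these two values.

### 5.3 Dependence on the task spectrum

The threshold $\tau_*$ depends on the harmonic mean of the task spectrum, so directions of low variance are the expensive ones. Anisotropy also bends the straight line (5). Let $\nu$ have density proportional to $s^{a-1}$ on $[s_0,s_1]$, with $0<a<1$, and let $s_0\to0$ after $D\to\infty$. For small $\ell=\beta\theta/(\tau-1+\theta)$, we then have $\mathcal I(\theta)\asymp\ell^a/\theta$. Hence $\theta_*\asymp\tau^{-a/(1-a)}$ for large $\tau$, a power-law exchange between data and depth.

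## 6 Conclusion

We determined, to leading order, the least reasoning depth at which a pretrained linear attention layer can solve an in-context regression task under black-box decoding. Above a critical number of pretraining tasks, the depth needed for a fixed accuracy is bounded. Below it, long reasoning compensates for the missing tasks at the explicit price (4). Neither spectral regularization nor $e^{o(D)}$ verified parallel chains reduce that price.

**Limitations.** The theory concerns one linear attention layer, spectral learners, noiseless test labels and exact arithmetic. We do not determine the optimal nonzero error at depths below $\theta_*D$. The optimal strategy writes auxiliary example tokens. Strategies restricted to estimate tokens obey the lower bound, but we do not show that they attain it. Finally, the probing stage does not depend on the prompt, so a system with persistent memory could share its cost across prompts. The lower bound applies to the first prompt such a system encounters.

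# Appendix

Appendices B and C prove Theorem 2. Appendix D compares the pretraining data with a Gaussian model, and Appendix E combines these results.

## A Preliminaries

An event holds *with overwhelming probability* (w.o.p.) if it fails with probability at most $e^{-\delta D}$, for some $\delta>0$ and all large $D$. Constants, including $\delta$ and the generic constant $C$, depend only on the fixed parameters. We use Gaussian concentration, the Gaussian Poincaré inequality and the following standard facts.

**(F1)** Let $e_1,e_2,\dots$ be orthonormal, with $e_j$ determined by $Ge_1,\dots,Ge_{j-1}$ and by data independent of $G$. Then the $Ge_j$ are independent $\mathcal N(0,I/D)$ vectors. Given the first $j$ of them, $G$ is still Gaussian on the orthogonal complement of $e_1,\dots,e_j$. This follows from rotational invariance, by induction.

**(F2)** Let $g\sim\mathcal N(0,I_n/D)$ with $n\le D$. Let the matrix $B$ and the vector $a$ be deterministic, with bounded norms. For fixed $\varepsilon>0$, w.o.p. $|g^\top Bg-\operatorname{Tr}B/D|\le\varepsilon$ and $|a^\top g|\le\varepsilon$. The first bound is the Hanson–Wright inequality.

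**(F3)** Let $\Omega$ be $D\times k$ with independent $\mathcal N(0,1/D)$ entries, and let $B$ be deterministic. Each of the bounds

$$\|B\Omega\|\le\frac{\|B\|_F}{\sqrt D}+\|B\|\Big(\sqrt{k/D}+\varepsilon\Big),\qquad s_{\min}(\Omega)\ge1-\sqrt{k/D}-\varepsilon$$

holds with probability at least $1-e^{-\varepsilon^2D/2}$ [22, Section 10; 23, Theorem II.13].

**(F4)** For any $Y$ and $z>0$, $\mathbb P(\|(Y+G)^{-1}\|\ge z)\le2.35D/z$ [24, Theorem 3.3].

**Lemma 4.** *Let $K=\bar K+GP$, where $\bar K$ is deterministic and $P$ is a deterministic orthogonal projection. Fix $\eta>0$ and put*

$$a_1=\eta\operatorname{tr}(\eta^2+KK^\top)^{-1},\qquad a_2=\eta\operatorname{tr}P(\eta^2+K^\top K)^{-1}.$$

*Their means $\bar a_1,\bar a_2$ satisfy*

$$\frac{\bar a_2}{\eta+\bar a_2}=\operatorname{tr}P\big[(\eta+\bar a_2)(\eta I+\bar a_1P)+\bar K^\top\bar K\big]^{-1}+O_\eta(1/D).$$

*Proof.* Put

$$\mathbf H=\begin{pmatrix}\eta I&\bar K\\-\bar K^\top&\eta I\end{pmatrix},\qquad \mathbf Z=\begin{pmatrix}0&GP\\-PG^\top&0\end{pmatrix},\qquad \mathbf R=(\mathbf H+\mathbf Z)^{-1}.$$

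The symmetric part of $\mathbf H+\mathbf Z$ is $\eta I$, so $\|\mathbf R\|\le1/\eta$. We have $a_1=\operatorname{tr}\mathbf R_{11}$ and $a_2=\operatorname{tr}P\mathbf R_{22}$. Both are $O(\eta^{-2}D^{-1/2})$-Lipschitz in $G$ for the Frobenius norm, so their variances are $O_\eta(D^{-2})$.

Let $\mathbf Z'$ be an independent copy of $\mathbf Z$. Gaussian integration by parts gives $\mathbb E\,\mathbf{ZR}=-\mathbb E\,\mathbf Z'\mathbf R\mathbf Z'\mathbf R$. Averaging over $\mathbf Z'$ gives

$$-\mathbb E_{\mathbf Z'}\,\mathbf Z'\mathbf R\mathbf Z'=\operatorname{diag}(a_2I,a_1P)+O_\eta(1/D)$$

in operator norm. Taking the expectation of $(\mathbf H+\mathbf Z)\mathbf R=I$, we obtain

$$\big(\mathbf H+\operatorname{diag}(\bar a_2I,\bar a_1P)\big)\,\mathbb E\mathbf R=I+O_\eta(1/D).$$

The matrix in parentheses has an inverse of norm at most $1/\eta$. The lower right block of that inverse is $[\eta I+\bar a_1P+\bar K^\top\bar K/(\eta+\bar a_2)]^{-1}$. Multiply by $P$ and take the trace. ∎

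## B Derivation of Theorem 2(i)

### B.1 The posterior distribution

The hypothesis $m_Y(\theta')\ge1$ implies $\theta'\le1$. Condition on the algorithm's randomness, and treat its output as one more query. After orthogonalizing and padding, it makes exactly $t=\lfloor\theta D\rfloor+1$ orthonormal queries $q_1,\dots,q_t$, whose span contains $\hat x$.

Let $P_j$ project onto the orthogonal complement of $q_1,\dots,q_j$. Put

$$P=P_t,\qquad \bar K=Y+G(I-P).$$

Both matrices are determined by the transcript $(b,Kq_1,\dots,Kq_t)$. Since $|\hat x-x|\ge|Px|$, it suffices to bound $|Px|$ from below.

Fix $x$ with $Px\ne0$. The conditional density of each answer, given the earlier answers, is the same as if the queries had been fixed in advance. The likelihood of a transcript is therefore the joint density of $(Kx,Kq_1,\dots,Kq_t)$ for fixed vectors $q_j$. Factor this density with $Kx$ last. The vectors $Kq_j$ contribute a factor that does not involve $x$. Given them, $Kx\sim\mathcal N(\bar Kx,|Px|^2I/D)$. The posterior density is thus

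$$\pi(x)\ \propto\ \exp\Big(-\frac D2x^\top Jx\Big)\,|Px|^{-D}\exp\Big(-\frac{D\,|b-\bar Kx|^2}{2|Px|^2}\Big).\tag{7}$$

The same formula at time $j-1$ shows that $x$ almost surely avoids the proper subspace spanned by $q_1,\dots,q_j$. By induction, $Px\ne0$ almost surely.

Now condition on $x$, and let $e_0,\dots,e_t$ be the Gram–Schmidt basis of $x,q_1,\dots,q_t$. This sequence satisfies the hypothesis of (F1). Given $x$, the transcript is equivalent to $(Ge_0,\dots,Ge_t)$.

### B.2 The size of the residual

**Lemma 5.** *For fixed $\zeta>0$, w.o.p. $\big|\,|b-\bar Kx|^2/|Px|^2-1\big|\le\zeta$.*

*Proof.* Put $u_j=P_jx/|P_jx|$ and $\Delta_j=D(|Gu_j|^2-1)$. Since $b-\bar Kx=GPx$, we must bound $\Delta_t$. We have

$$u_j=\sqrt{1-\rho}\;u_{j-1}\pm\sqrt\rho\;e_j,\qquad \rho=(q_j^\top u_{j-1})^2,$$

where $\rho$ and the sign are determined before $Ge_j$ is revealed. For $|\lambda|\le1/4$, put $\phi=(1-\rho)/(1-2\lambda\rho)\in[0,1]$. The moment generating function of a noncentral chi-square variable gives

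$$\log\mathbb E\big[e^{\lambda\Delta_j}\mid\text{past}\big]=\phi\lambda\Delta_{j-1}-D\Big[\lambda(1-\phi)+\tfrac12\log(1-2\lambda\rho)\Big].$$

The bracket is $O(\lambda^2\rho)$, and $1-\phi\ge\rho/3$. The right side is therefore at most $\phi\lambda\Delta_{j-1}+(1-\phi)C\lambda^2D$. By convexity of the exponential,

$$\mathbb Ee^{\lambda\Delta_j}\le\mathbb Ee^{\lambda\Delta_{j-1}}+e^{C\lambda^2D}.$$

The initial term corresponds to $\rho=1$, so $\mathbb Ee^{\lambda\Delta_t}\le(t+1)e^{C\lambda^2D}$. Apply Markov's inequality with $\lambda$ small and of either sign. ∎

### B.3 Small singular directions remain unqueried

Put $C_1=(C_0+3)^2+2$.

**Lemma 6.** *There are constants $u,s\in(0,1]$ such that w.o.p.*

$$\|\bar K\|\le C_0+3,\qquad \operatorname{tr}P\big(uI+sP+\bar K^\top\bar K\big)^{-1}\ge1-\frac{s}{2C_1}.\tag{8}$$

*Proof.* The norm bound follows from (F3). Fix a small $\eta>0$. Put $R=\eta(\eta^2+K^\top K)^{-1}$ and $a=\operatorname{tr}R$.

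*Step 1: the total weight.* Apply Lemma 4 with mean $Y$ and projection $I$. Since $K$ is square, $a_1=a_2=a$. Writing $\bar a=\mathbb Ea$, we get

$$m_Y\big((\eta+\bar a)^2\big)=\frac{\bar a}{\eta+\bar a}+O_\eta(1/D).$$

As $\bar a\le1/\eta$, the right side is less than one for large $D$. Since $m_Y$ is decreasing and $m_Y(\theta')\ge1$, it follows that $\eta+\bar a>\sqrt{\theta'}$. By Gaussian concentration, w.o.p.

$$a\ge\sqrt{\theta'}-2\eta.$$

*Step 2: the weight of one query.* Let $e=e_j$ and $K_-=K(I-ee^\top)$. The Schur complement formula gives

$$e^\top Re=\frac1{\eta+(Ke)^\top R_-(Ke)},\qquad R_-=\eta(\eta^2+K_-K_-^\top)^{-1}.$$

We have $\|R_-\|\le1/\eta$. Also $\operatorname{tr}R_-\ge a$, because $K_-K_-^\top\preceq KK^\top$.

Condition on $x$, the earlier answers and $K_-$. Then $Ke=Ye+g$ with $g\sim\mathcal N(0,I/D)$. Expand the quadratic form, drop the nonnegative term $(Ye)^\top R_-Ye$, and apply (F2). This gives $(Ke)^\top R_-(Ke)\ge a-\eta$ w.o.p. By a union bound, w.o.p. $e_j^\top Re_j\le1/a$ for every $j\le t$.

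Let $P'$ project onto the complement of $e_0,\dots,e_t$, and put $a_0=(\theta'-\theta)/2$. For small $\eta$, w.o.p.

$$\operatorname{tr}P'R\ \ge\ a-\frac{t+1}{Da}\ \ge\ \tfrac32a_0.\tag{9}$$

Here we used $\sqrt{\theta'}-\theta/\sqrt{\theta'}\ge2a_0$, which holds because $\theta'\le1$.

*Step 3: passage to $\bar K$.* Given $x$ and the transcript, we have $K=\bar K'+GP'$, where $\bar K'=Y+G(I-P')$ is known and $GP'$ is Gaussian by (F1). Apply Lemma 4 conditionally. By Markov's inequality, the conditional probability that (9) fails is exponentially small w.o.p. Hence w.o.p. the conditional means satisfy $\bar a_1\ge\bar a_2\ge a_0$. By monotonicity,

$$\operatorname{tr}P'\big(\eta a_0I+a_0^2P'+\bar K'^\top\bar K'\big)^{-1}\ge1-\frac\eta{a_0}-O_\eta(1/D).$$

The differences $P-P'$ and $\bar K-\bar K'$ have rank at most one. Removing the primes therefore changes the left side by $O_\eta(1/D)$. Take $s=a_0^2$ and $u=\eta a_0$, with $\eta\le a_0s/(4C_1)$. ∎

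### B.4 The posterior cannot concentrate

Fix a transcript that satisfies (8). Let $\zeta>0$ be a small constant, and put $h_0=\sqrt{u/C_0}$. For $0<h\le h_0$, define

$$\Omega_h=\Big\{x:\ h\le|Px|\le(1+\zeta)h,\quad\Big|\frac{|b-\bar Kx|^2}{|Px|^2}-1\Big|\le\zeta\Big\}.$$

Suppose that $\pi(\Omega_h)>0$. We construct a map that multiplies its posterior mass by an exponentially large factor.

Put

$$\Pi=h^2J+\bar K^\top\bar K,\qquad B=(\Pi+sP)^{-1},\qquad \Theta=\Pi BP=P-sPBP.$$

Since $h^2J\preceq uI$, the bounds (8) imply

$$\operatorname{tr}PB\ge1-\frac s{2C_1},\qquad \frac P{C_1}\preceq PBP\preceq\frac Ps,\qquad \Theta\preceq\Big(1-\frac s{C_1}\Big)P.\tag{10}$$

Write $\mathbb E_h$ for expectation under $\pi$ conditioned on $\Omega_h$, and put $\bar y=\mathbb E_hPx$. Define

$$F(x)=B(Px-\bar y),\qquad \Phi(x)=x+\zeta F(x).$$

On $\Omega_h$ we have $|Px-\bar y|\le3h$, so $F^\top(\Pi+sP)F\le9h^2/s$. Consequently,

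$$|PF|\le3h/s,\qquad|\bar KF|\le3h/s,\qquad F^\top\Pi F\le9h^2/s.\tag{11}$$

The eigenvalues of $BP$ lie in $[0,1/s]$. Hence $\Phi$ is an affine bijection, and

$$\frac1D\log\det(I+\zeta BP)\ge\zeta\Big(1-\frac s{2C_1}\Big)-\frac{\zeta^2}{2s^2}.\tag{12}$$

With $x_0=\Pi^{-1}\bar K^\top b$, formula (7) can be rewritten as

$$\frac1D\log\pi(x)=\text{const}-\frac{(x-x_0)^\top\Pi(x-x_0)}{2h^2}+\psi\Big(\frac{|Px|}h,\frac{|b-\bar Kx|}h\Big),$$

where

$$\psi(y,z)=-\log y-\frac{z^2}2\big(y^{-2}-1\big).$$

Both $\psi$ and its gradient vanish at $(1,1)$. By (11), the arguments of $\psi$ are within $O(\zeta)$ of $(1,1)$ on both $\Omega_h$ and $\Phi(\Omega_h)$. So $\psi=O(\zeta^2)$ on both sets, uniformly in $h$.

In the quadratic term, $x_0$ drops out at first order, because $Px-\bar y$ has mean zero. By (10),

$$\mathbb E_h\,(x-x_0)^\top\Pi F=\mathbb E_h\,(Px-\bar y)^\top\Theta(Px-\bar y)\le\Big(1-\frac s{C_1}\Big)(1+\zeta)^2h^2.$$

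The second-order term is $O(\zeta^2)$ by (11). A change of variables, Jensen's inequality and (12) now give

$$\frac1D\log\frac{\pi(\Phi(\Omega_h))}{\pi(\Omega_h)}\ \ge\ \zeta\Big(1-\frac s{2C_1}\Big)-\zeta\Big(1-\frac s{C_1}\Big)-C\zeta^2\ \ge\ \frac{\zeta s}{4C_1}$$

for small $\zeta$.

For small $\zeta$ we also have $\Phi(\Omega_h)\subset\{h/2\le|Px|\le2h\}$. Take $h=h_0(1+\zeta)^{-j}$ for $j\ge0$. Each point belongs to at most $C/\zeta$ of these shells, so

$$\sum_h\pi(\Omega_h)\le\frac C\zeta\,e^{-\zeta sD/(4C_1)}.$$

These sets $\Omega_h$ cover all $x$ that satisfy $0<|Px|\le h_0$ and the bound of Lemma 5. Averaging over the transcript and using Lemmas 5 and 6, we conclude that $|Px|>h_0$ w.o.p. This proves Theorem 2(i). ∎

## C Derivation of Theorem 2(ii)

Put $\mathcal B=Y^{-1}G$, $t=\lceil\theta D\rceil$ and $k=\lceil\varepsilon D\rceil$. Write $\mathcal K_j(z)=\operatorname{span}(z,\mathcal Bz,\dots,\mathcal B^{j-1}z)$. Fix a nonzero vector $u$, and define

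$$\mathcal S(z)=\mathcal K_{t+k+1}(u)+\mathcal K_k(z).$$

**Lemma 7.** *There is $r<1$ such that, for each small $\varepsilon>0$, w.o.p.*

$$\operatorname{dist}\big(x,\mathcal S((I+\mathcal B)x)\big)\le\sqrt D\,r^k|x|\ \text{ for all }x,\qquad\operatorname{cond}(I+\mathcal B)\le Cr^{-k/2}.$$

The lemma implies Theorem 2(ii). Given $b=Kx$, put $z=Y^{-1}b=(I+\mathcal B)x$, and minimize $|z-(I+\mathcal B)\hat x|$ over $\hat x\in\mathcal S(z)$. Then $|\hat x-x|\le C\sqrt D\,r^{k/2}|x|$. The minimization needs $t+k+1$ products that do not depend on $b$, and $k$ products that do.

*Proof of Lemma 7.* Let $u_1,\dots,u_{t+1}$ be the Arnoldi basis of $\mathcal K_{t+1}(u)$, which almost surely has full dimension. Let $P$ project onto its orthogonal complement. By (F1), $\Omega=[Gu_1,\dots,Gu_t]$ has independent $\mathcal N(0,1/D)$ entries. Moreover, $\mathcal K_{t+1}(u)$ contains the range of $Y^{-1}\Omega$. Let $P_0\succeq P$ project onto the complement of that range.

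*Step 1: the remaining variance.* We claim that w.o.p.

$$\|PY^{-1}\|_F^2/D\le1-\gamma/2.\tag{13}$$

It suffices to prove this for $P_0$. By rotational invariance, we may take $Y=\operatorname{diag}(y_i)$. Let $\omega_i\in\mathbb R^t$ be the rows of $\Omega$. Put $\Gamma=\sum_iy_i^{-2}\omega_i\omega_i^\top$, and let $\Gamma_i$ omit the $i$th term. The Sherman–Morrison formula gives

$$(P_0)_{ii}=\frac{y_i^2}{y_i^2+\omega_i^\top\Gamma_i^{-1}\omega_i}.$$

Since $\theta<1$, (F3) shows that w.o.p. $\|\Gamma_i^{-1}\|\le C$ for all $i$. Put $\ell=\operatorname{Tr}\Gamma^{-1}/D$ and fix a small $\varepsilon'>0$. By (F2) and eigenvalue interlacing, w.o.p. $|\omega_i^\top\Gamma_i^{-1}\omega_i-\ell|\le\varepsilon'$ for all $i$. Since $\operatorname{Tr}P_0=D-t$, we obtain

$$\ell\,m_Y(\ell)=\theta+O(\varepsilon'),\qquad\|P_0Y^{-1}\|_F^2/D=m_Y(\ell)+O(\varepsilon').$$

The function $\ell\mapsto\ell\,m_Y(\ell)$ is increasing, and its value at $\theta$ is at most $\theta(1-\gamma)$. For small $\varepsilon'$ this forces $\ell\ge\theta$. Then $m_Y(\ell)\le1-\gamma$, and (13) follows.

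*Step 2: contraction on the complement.* Condition on $\Omega$ satisfying (13), and put $\mathcal B'=P\mathcal BP=PY^{-1}GP$. Fix a unit vector $z$ in the range of $P$. The vectors $z,\mathcal B'z,\dots,\mathcal B'^{k-1}z$ lie in a $k$-dimensional subspace of that range, which is exposed adaptively as in (F1). By (F3) and (13), w.o.p. the norm of $PY^{-1}G$ on this subspace is at most

$$\sqrt{1-\gamma/2}+2C_0\sqrt\varepsilon.$$

For small $\varepsilon$ this is at most $r:=\sqrt{1-\gamma/4}$, so $|\mathcal B'^kz|\le r^k$. A union bound over an orthonormal basis gives $\|\mathcal B'^k\|\le\sqrt D\,r^k$ w.o.p.

*Step 3: approximation.* Let $x$ be arbitrary and put $z=(I+\mathcal B)x$. Since $P\mathcal Bu_j=0$ for $j\le t$, the vector $z'=z-(u_{t+1}^\top x)\,\mathcal Bu_{t+1}$ satisfies $Pz'=(I+\mathcal B')Px$. Hence

$$\sum_{j<k}(-\mathcal B')^jPz'=Px-(-\mathcal B')^kPx.$$

Put $\mathcal S_j=\mathcal K_{t+j+2}(u)+\mathcal K_{j+1}(z)$. Each $\mathcal S_j$ contains $\mathcal K_{t+1}(u)$, so it is invariant under $P$. Also $\mathcal B\mathcal S_j\subset\mathcal S_{j+1}$ and $z'\in\mathcal S_0$. The left side therefore lies in $\mathcal S_{k-1}=\mathcal S(z)$, as does $(I-P)x$. With Step 2, this proves the distance bound.

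Finally, $I+\mathcal B=Y^{-1}(Y+G)$. The condition number bound follows from (F3) and (F4). ∎

## D Gaussian comparison for the pretraining data

From now on, $\alpha$ and $\beta$ denote their values at finite $D$. Let $\mathbb P$ be the law of the model. Let $\mathbb Q$ be the same law, except that $v_\mu=w_\mu+\sqrt\beta\,z_\mu$ with independent standard Gaussian vectors $z_\mu$. Put

$$\omega_\mu=(w_\mu,v_\mu)\in\mathbb R^{2D},\qquad\mathcal G_n=\sum_{\mu\le n}\omega_\mu\omega_\mu^\top.$$

Both $A$ and $VV^\top$ are functions of $\mathcal G_M$. Closeness of the two learned matrices in operator norm would not control arbitrary adaptive strategies, so we compare the laws themselves.

**Lemma 8.** *The relative entropy between the laws of $\mathcal G_M$ under $\mathbb P$ and $\mathbb Q$ is $o(D)$. Consequently, an event determined by $\mathcal G_M$, the test prompt and the strategies' randomness has $\mathbb P$-probability tending to one if it holds w.o.p. under $\mathbb Q$.*

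*Proof.* The consequence follows from the inequality $\mathbb P(E)\log(1/\mathbb Q(E))\le\mathrm{KL}+\log2$, applied to the failure event $E$. We prove the entropy bound in three steps.

*Step 1: reduction to one task.* Let $\mathsf P$ and $\mathsf Q$ be the laws of one task, and put $d=\mathrm{KL}(\mathsf P\|\mathsf Q)$. Step 3 shows that $d$ is bounded. Let $d_n$ be the relative entropy for $\mathcal G_n$, with $d_0=0$. Let $\mathsf P_n$ be the law of $\sum_{\mu\le n}o_\mu\omega_\mu$, where the $\omega_\mu$ are independent with law $\mathsf P$, and $o$ is an independent uniform unit vector in $\mathbb R^n$.

Under $\mathbb Q$, the matrix $[\omega_1,\dots,\omega_n]$ is invariant under right rotations. Hence the conditional law of $\omega_n$ given $\mathcal G_n$ is that of $\sum_\mu o_\mu\omega_\mu$, which depends on the tasks only through $\mathcal G_n$. Averaging this conditional law over $\mathcal G_n\sim\mathbb P$ gives $\mathsf P_n$.

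The pairs $(\mathcal G_{n-1},\omega_n)$ and $(\mathcal G_n,\omega_n)$ determine each other. The chain rule and convexity of relative entropy therefore give

$$d_{n-1}+d\ \ge\ d_n+\mathrm{KL}(\mathsf P\|\mathsf P_n).\tag{14}$$

We will show that

$$\limsup_{n\to\infty}\ \limsup_{D\to\infty}\ \big[d-\mathrm{KL}(\mathsf P\|\mathsf P_n)\big]\le0.\tag{15}$$

Summing (14) then yields $\lim_n\limsup_Dd_n/n=0$. Splitting the tasks into blocks of size $n$ gives $d_M\le(M/n)d_n+nd$. Thus $d_M=o(D)$.

*Step 2: weak limits.* Put $\varrho=|w|^2/D$, $s^2=\varrho+\sigma^2$ and $e=w/|w|$. Conditioning the inputs on their labels shows that, under $\mathsf P$,

$$v=rw+\sqrt{r/\alpha}\,\big(sz+(\sigma-s)(e^\top z)e\big),\tag{16}$$

where $r\sim\chi^2_L/L$, $z\sim\mathcal N(0,I)$ and $w$ are independent. With $\xi=v-w$, define

$$\Gamma=D^{-1/2}\big(|w|^2-D,\ w^\top\xi,\ |\xi|^2-\beta D\big).$$

Under $\mathsf Q$, $\Gamma$ converges to a nondegenerate law $\mathcal N(0,\Lambda_Q)$.

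By (16), under $\mathsf P$ we have $\xi=\sqrt\beta z+D^{-1/2}(c_1w+c_2z)$. Up to terms that vanish in probability, $c_1$ and $c_2$ are linear combinations of

$$\sqrt D(\varrho-1),\qquad w^\top z/\sqrt D,\qquad R:=\sqrt D(r-1).$$

Hence $\Gamma$ converges under $\mathsf P$ to a centered Gaussian law $\mathcal N(0,\Lambda_P)$.

Fix $n$ and $o$. The statistic $\Gamma$ of $\sum_\mu o_\mu\omega_\mu$ equals $\sum_\mu o_\mu^2\,\Gamma(\omega_\mu)$ plus normalized inner products between distinct tasks. Replacing each $\xi_\mu$ by $\sqrt\beta z_\mu$ changes these cross terms by $O_{\mathbb P}(D^{-1/2})$.

Apply the central limit theorem over the coordinates in an eigenbasis of $\Sigma$. All the normalized inner products are jointly asymptotically Gaussian, and the cross terms are asymptotically independent of the within-task terms. Under $\mathbb Q$ the total covariance is $\Lambda_Q$, so the cross terms have limiting covariance $(1-\|o\|_4^4)\Lambda_Q$. Under $\mathsf P_n$, the limit law of $\Gamma$ is therefore the mixture over $o$ of

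$$\mathcal N\big(0,\ \Lambda_Q+\|o\|_4^4\,(\Lambda_P-\Lambda_Q)\big).$$

As $n\to\infty$, this mixture tends to $\mathcal N(0,\Lambda_Q)$. Data processing and lower semicontinuity give

$$\liminf_n\ \liminf_D\ \mathrm{KL}(\mathsf P\|\mathsf P_n)\ \ge\ d_\infty:=\mathrm{KL}\big(\mathcal N(0,\Lambda_P)\,\|\,\mathcal N(0,\Lambda_Q)\big).$$

*Step 3: the entropy of one task.* It remains to show that $\limsup_Dd\le d_\infty$. Put

$$T_0=\Gamma_1,\qquad T_1=e^\top\xi,\qquad T_2=\sqrt D\log\frac{|\xi-T_1e|^2}{\beta D},\qquad T=(T_1,T_2).$$

The vector $(T_0,T_1,T_2)$ has the same weak limit as $(\Gamma_1,\Gamma_2,\Gamma_3/\beta)$.

The law of $w$ is the same in both models. In both, the direction of $\xi-T_1e$ is uniform given $(w,T)$. Under $\mathsf Q$, the pair $T$ is independent of $w$, and its density $\varphi$ satisfies

$$-\log\varphi(T)=\frac{T_1^2}{2\beta}+\frac D2\Big(\exp\frac{T_2}{\sqrt D}-1-\frac{T_2}{\sqrt D}\Big)+\frac{T_2}{2\sqrt D}+\frac12\log(8\pi^2\beta)+o(1).$$

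The $o(1)$ term is a deterministic constant, by Stirling's formula. Writing $h$ for differential entropy under $\mathsf P$, we have

$$d=-h(T\mid w)-\mathbb E_{\mathsf P}\log\varphi(T).\tag{17}$$

Under $\mathsf P$, (16) gives

$$T_1=\sqrt\varrho\,R+\sigma\sqrt{r/\alpha}\;g,\qquad T_2=\sqrt D\log\Big(\frac{\chi^2_{D-1}}D\cdot\frac{rs^2}{1+\sigma^2}\Big),$$

where $g$ is standard normal and $w,r,g,\chi^2_{D-1}$ are independent. The variables $\varrho$, $r$ and $\chi^2_{D-1}/D$ have bounded positive and negative moments of each fixed order. Their fluctuations are $O(D^{-1/2})$ in every $L^p$. So $(T_0,T_1,T_2,R)$ converges to a Gaussian vector together with its moments, and the last term of (17) converges to its value for that Gaussian vector.

If $\sigma>0$, then

$$h(T\mid w)=h(R)+h(T_1\mid R,w)+h(T_2\mid R,w)-h(R\mid T,w).$$

The first three terms are entropies of rescaled gamma, Gaussian and log-gamma variables. They converge to their Gaussian values, by Stirling's formula and $\mathbb E\log r\to0$. Let $\Lambda$ be the best linear predictor of $R$ from $(T_0,T_1,T_2)$ in the Gaussian limit. Then

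$$h(R\mid T,w)\le\tfrac12\log\big(2\pi \mathrm e\;\mathbb E(R-\Lambda)^2\big),$$

and the right side converges to the corresponding Gaussian conditional entropy.

If $\sigma=0$, then $h(T\mid w)=h(R)+\mathbb E\log\sqrt\varrho+h(T_2\mid R,w)$, which also converges to its Gaussian value.

In both cases, $\liminf h(T\mid w)$ is at least the conditional entropy of $T$ given $T_0$ in the Gaussian limit. By (17), $\limsup_Dd\le d_\infty<\infty$. This proves (15) and the lemma. ∎

## E Derivation of Theorem 1 and Proposition 3

By Lemma 8, it suffices to prove that each required event holds w.o.p. under $\mathbb Q$.

### E.1 Reduction to a Gaussian linear system

Under $\mathbb Q$, the conditional law of $w_\mu$ given $v_\mu$ is $\mathcal N(\bar Av_\mu,\beta\bar A)$. Write $W=\bar AV+(\beta\bar A)^{1/2}Z$, where $Z$ is standard Gaussian and independent of $V$. Put

$$H=\frac{VV^\top}D,\qquad G=\frac{ZV^\top(VV^\top)^{-1/2}}{\sqrt D},\qquad Y=(\bar A/\beta)^{1/2}H^{1/2}.$$

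Then $G$ is independent of $V$ and has independent $\mathcal N(0,1/D)$ entries. Moreover,

$$A_0=(\beta\bar A)^{1/2}(Y+G)H^{-1/2},\qquad \mathcal N_0:=\bar A^{-1}A_0-I=H^{1/2}(Y^{-1}G)H^{-1/2}.\tag{18}$$

Since $\alpha,\tau>1$, (F3) shows that w.o.p. the singular values of $H$, $S$, $Y$ and $F:=f(VV^\top/M)$ lie in a fixed interval $[1/C,C]$. Also $|w|^2\le2D$ w.o.p.

The matrix $YY^\top$ is $1/D$ times a sum of $M$ independent outer products of $\mathcal N(0,\Sigma/\beta)$ vectors. By the Marchenko–Pastur theorem [25], for each $\theta>0$ the quantity $m_Y(\theta)$ converges to a positive number $m(\theta)$ satisfying

$$m(\theta)=\int\frac{\beta\,\nu(ds)}{\beta\theta+s\,(\tau-1+\theta\,m(\theta))}.$$

Changing one of the vectors changes $m_Y(\theta)$ by $O(1/(\theta D))$. By the bounded differences inequality, $m_Y(\theta)$ is therefore within any fixed tolerance of $m(\theta)$ w.o.p.

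The integral is decreasing in $m(\theta)$, and it equals $\mathcal I(\theta)$ when $m(\theta)=1$. Hence

$$\mathcal I(\theta)>1\Rightarrow m(\theta)>1,\qquad\mathcal I(\theta)<1\Rightarrow m(\theta)<1,\qquad m(\theta)\le\mathcal I(0).\tag{19}$$

Below we condition on $V$ and $X$ in these events.

### E.2 Necessity

Choose $\theta'\in(\theta,\theta_*)$. By (19), w.o.p. $m_Y(\theta')\ge1$. Put

$$E=H^{-1/2}FS,\qquad x=Ew/\sqrt D,\qquad J=(E\Sigma E^\top)^{-1}.$$

Then $x\sim\mathcal N(0,J^{-1}/D)$ is independent of $G$, and $J\preceq CI$. With $K=Y+G$ and $b=Kx$, equation (18) gives

$$A\big(S(\kappa w-q)+p\big)=(\beta\bar A)^{1/2}\Big(\kappa\sqrt D\,b+KH^{-1/2}F(p-Sq)\Big).$$

An algorithm that knows $V$, $X$ and $b$ can thus simulate each step of an informed strategy with one product by $K$. Its estimate $\hat x=E\hat w/\sqrt D$ satisfies $|\hat x-x|^2\le C\mathcal E$.

By Theorem 2(i), there is $\delta>0$ such that each strategy has $\mathcal E<\delta$ with conditional probability at most $e^{-2\delta D}$. A union bound over $e^{\delta D}$ strategies, followed by Lemma 8, proves Theorem 1(i).

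### E.3 Sufficiency

Take the ridgeless learner and fix $\theta\in(\theta_*,1)$. By (19), the hypotheses of Lemma 7 hold w.o.p.

By (3), one step returns $(I+\mathcal N_0)(S(w-q)+p)$ for any chosen $q$ and $p$. After one initial step with $q=p=0$, the strategy can compute any product $\mathcal N_0p$ in one step, by subtraction.

By (18), $\mathcal N_0$ is similar to $Y^{-1}G$ through $H^{1/2}$, whose condition number is bounded. This similarity maps Krylov spaces to Krylov spaces. Lemma 7 therefore holds for $\mathcal N_0$, with its bounds multiplied by constants. The strategy can run the solver of Appendix C on $I+\mathcal N_0$ without knowing $H$.

Start from $q_0=0$. Given $q_j$, obtain $(I+\mathcal N_0)S(w-q_j)$ in one step. Apply the solver to obtain $\hat x_j$ with

$$|\hat x_j-S(w-q_j)|\le e^{-\delta D}|S(w-q_j)|.$$

Set $q_{j+1}=q_j+\hat x_j/C$, where the spectrum of $S$ lies in $[1/C,C]$. Then

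$$|w-q_{j+1}|\le\big(1-C^{-2}+e^{-\delta D}\big)|w-q_j|.$$

Any fixed target error is reached after a fixed number $n$ of rounds, at total depth $(\theta+(n+1)\varepsilon)D+O(n)$. Choose $n$ first, then $\varepsilon$ small, and apply Lemma 8. Letting the target error and $\theta-\theta_*$ tend to zero slowly with $D$ gives depth $\theta_*D+o(D)$ and $\mathcal E\to0$ in probability.

For a general spectral learner, an informed strategy knows $F$. It computes $A_0p$ by submitting $F^{-1}p$. The solver then returns an approximation of $FS(w-q_j)$, which the strategy multiplies by $F^{-1}$. The rest of the argument is unchanged. This proves Theorem 1(ii). ∎

### E.4 Proof of Proposition 3

Here $\mathcal I(0)<1$. Since $m_Y(0)\le m_Y(\theta)+C\theta$, taking $\theta$ small in (19) shows that w.o.p. $\|Y^{-1}\|_F^2/D=m_Y(0)$ is bounded by a constant less than one.

In the iteration (6), put $e_t=w-q_t$ and $z_t=Se_t-p_t$. Then

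$$e_{t+1}=(I-\eta S)e_t-\eta\,\mathcal N_0z_t,\qquad z_{t+1}=-\eta S^2e_t-(I+\eta S)\,\mathcal N_0z_t.$$

Write $|z|_H=|H^{-1/2}z|$. Given $V$, $X$ and $w$, the vectors $H^{-1/2}z_t$ with $t\le\delta D$ lie in a subspace of dimension $\lfloor\delta D\rfloor+1$ that is exposed adaptively as in (F1). For small $\delta$, (F3) and (18) give a constant $r_0<1$ such that w.o.p. $|\mathcal N_0z_t|_H\le r_0|z_t|_H$ for all these $t$. For small $\eta$, it follows that

$$|e_{t+1}|\le(1-\eta/C)|e_t|+C\eta|z_t|_H,\qquad|z_{t+1}|_H\le C\eta|e_t|+r_0(1+C\eta)|z_t|_H.$$

The quantity $|e_t|+\sqrt\eta\,|z_t|_H$ is therefore multiplied in each step by at most

$$\max\big\{1-\eta/C+C\eta^{3/2},\ \ r_0(1+C\eta)+C\sqrt\eta\big\},$$

which is less than one for small $\eta$. Its initial value is $O(\sqrt D)$. Lemma 8 completes the proof. ∎
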